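# An Amicable Separation: Transport of Small Predicates without Univalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Univalent parametricity moves a term across a type equivalence without inspecting it. The price is the univalence axiom, which contradicts uniqueness of identity proofs (UIP). Later frameworks avoid the axiom for many statements, but return to it for quantification over type constructors. We determine what such transport really costs, in predicative Martin-Löf type theory with natural numbers, cumulative universes and function extensionality. *Small equivalence induction* is induction on families of equivalences in a universe, restricted to predicates valued in that same universe. It is equivalent to black-box transport for all statements built by Π and Σ from the universe and its types. We show that this principle, assumed at every level at once, is consistent with UIP and even with equality reflection. Over extensional type theory it is also eliminable: every closed term of an axiom-free type in the lowest universe equals an axiom-free term. These results are sharp. Predicates one level higher yield univalence, an impredicative sort of propositions makes the principle refute UIP, and elimination fails in the second universe.

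## 1 Introduction

A theorem about numbers should not care how numbers are written. Tabareau, Tanter and Sozeau [19] turn this expectation into a tool, *univalent parametricity*. Its distinctive feature is *black-box transport*: once two types are known to be equivalent, a term about one yields a term about the other, even if that term is a variable.

Take the unary and binary natural numbers, `nat` and `N`, and consider the following statement.

```coq
Definition Switch (X : Type) := forall F : Type -> Type, F nat -> F X.
```

The identity function proves `Switch nat`, and black-box transport turns it into a proof of `Switch N`. Recursion on the structure of `F` cannot produce this proof, because `F` is a variable. Such variables occur in every theorem about all monads or all containers.

**The Price of Black-Box Transport.** The principle at work is the *Indiscernibility of Equivalents* [19, §3.2]: if $A\simeq B$, then $P\,A\simeq P\,B$ for every $P:\mathsf{Type}\to\mathsf{Type}$. It is derived there from univalence, and so is unavailable to developments that assume UIP. Trocq [9] removes univalence from many transfers, but still needs it for `Switch`.

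A familiar argument suggests that nothing less will do [4]. Taking $P\,X\triangleq(A=X)$ shows that equivalent types are equal, and the dependent form of the principle gives univalence itself. However, this argument changes universe. If $A$ and $X$ are in $\mathsf{Type}_i$, then $A=X$ is in $\mathsf{Type}_{i+1}$. An ordinary type constructor stays in $\mathsf{Type}_i$.

**Small Equivalence Induction.** This article shows that the change of universe accounts for the whole conflict with UIP. Write $\mathrm{SEI}_i$ for equivalence induction in $\mathsf{Type}_i$ with predicates valued in $\mathsf{Type}_i$. In the predicative theories of §2, we prove the following.

1. $\mathrm{SEI}_i$ is necessary and sufficient for transporting all statements built by Π and Σ from $\mathsf{Type}_i$ and the types in it. These statements may quantify over type constructors of any order (§3).
2. $\mathsf{Type}_i$ is univalent exactly when it satisfies $\mathrm{SEI}_i$ and is locally small. With an impredicative $\mathsf{Prop}$, or with weak excluded middle for $\mathsf{Type}_{i+1}$, $\mathrm{SEI}_i$ refutes UIP (§4).
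3. Extensional type theory with $\mathrm{SEI}_i$ for all $i$ has a model inside plain extensional type theory (§5).
4. Adding these axioms to extensional type theory creates no new closed terms, and no new equations between closed terms, at any axiom-free closed type in $\mathsf{Type}_0$ (§6).

The last two are the main results. The model gives each universe a dimension of its own, along which its types may vary by equivalences. The elimination theorem compares this model with the syntax by a parametricity translation. We discuss related work in §7 and conclude in §8.

## 2 Extensionality is Not Enough

### 2.1 Type Theories

We write MLTT for intensional type theory with function extensionality and the following type formers: Π (with η), Σ, identity types, and $\mathbf 0,\mathbf 1,\mathbf 2,\mathbb N$ with elimination into all types. There is a cumulative hierarchy $\mathsf{Type}_0:\mathsf{Type}_1:\cdots$, and each universe is closed under these formers. The type $a=_Ab$ lives in the universe of $A$. There is no impredicative sort. ETT is MLTT with equality reflection and UIP.

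We present these theories algebraically, in the style of Coquand [10]. A model is a category with families whose types form an increasing chain $\mathrm{Ty}_0\subseteq\mathrm{Ty}_1\subseteq\cdots$. Each $\mathrm{Ty}_i$ is closed under substitution and the type formers. The type $\mathsf{Type}_i$ is in $\mathrm{Ty}_{i+1}$, and its terms are in natural bijection with $\mathrm{Ty}_i$. The syntax is the initial model.

As in [19], an equivalence consists of two functions, proofs that they are mutually inverse, and an adjunction condition. In ETT it is simply a bijection. When $i$ is fixed, *small* means "in $\mathsf{Type}_i$".

**Proposition 2.1.** *ETT does not prove $\Pi F:\mathsf{Type}_0\to\mathsf{Type}_0.\ F\,\mathbb N\to F\,(\mathbb N\times\mathbf 1)$.*

*Proof.* Use the classical set model, with Grothendieck universes. The two types denote different sets. Let $F$ send the first to a singleton and every other set to $\emptyset$. ∎

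### 2.2 The Missing Principle

For $I:\mathsf{Type}_{i+1}$ and $A:I\to\mathsf{Type}_i$, define the type of families equivalent to $A$, and its base point:

$$E(A)\triangleq\Pi x:I.\ \Sigma X:\mathsf{Type}_i.\ A\,x\simeq X,\qquad o\triangleq\lambda x.\,(A\,x;\mathrm{id}).$$

Taking $I=\mathbf 1$ covers a single equivalence. Taking $I=\mathsf{Type}_i\times\mathbb N$ covers the equivalence between vectors and sized lists.

**Definition 2.2 (Small equivalence induction).** A pointed type $(Z,o)$ is an *$i$-singleton* if, for all $P:Z\to\mathsf{Type}_i$ and $p:P\,o$, there is $s:\Pi z.\,P\,z$ with $s\,o=p$. The axiom $\mathrm{SEI}_i$ says that every $(E(A),o)$ is an $i$-singleton.

Here "there is" means Σ. Being an $i$-singleton is invariant under pointed equivalences. We write $\mathrm{ETT}^+$ for ETT with all the $\mathrm{SEI}_i$. Thus, in the context of $I,A,P,p,z$, it has terms

$$\mathsf{ind}_i\,p\,z:P\,z\qquad\text{with}\qquad\mathsf{ind}_i\,p\,o\equiv p.$$

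## 3 Small Equivalence Induction in Action

`Switch` is not itself small, because it quantifies over a large type. We now show, in MLTT, that only the atoms of a statement need to be small.

**Definition 3.1.** The *$i$-statements* are the well-formed types generated by

$$S,T::=a\mid\mathsf{Type}_i\mid\Pi y:S.\,T\mid\Sigma y:S.\,T,$$

where an *atom* $a$ is any term of type $\mathsf{Type}_i$ in the current context.

An atom may use large variables and arbitrary type-level computation. Substitution preserves $i$-statements and their number of quantifiers outside atoms.

**Theorem 3.2 (Small Black Box Property).** *Let $(Z,o)$ be an $i$-singleton in a context $\Gamma$, and let $T(z)$ be an $i$-statement in $\Gamma,z:Z$. There is $\tau:\Pi z.\ T(o)\simeq T(z)$ with $\tau_o=\mathrm{id}$.*

*Proof.* It suffices to find a type $C$ independent of $z$ and equivalences $\theta_z:C\simeq T(z)$, since we can then put $\tau_z\triangleq\theta_z\circ\theta_o^{-1}$. We use induction on the number of quantifiers, for all $\Gamma$ at once.

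For an atom $a(z)$, the predicate $a(o)\simeq a(z)$ is small and holds at $o$. For $\mathsf{Type}_i$, take the identity.

Suppose $T(z)=\Pi y:S(z).\,T'(z,y)$. The induction hypothesis for $S$ gives $\sigma_z:C_S\simeq S(z)$. Then $T'(z,\sigma_zc)$ is an $i$-statement in $\Gamma,c:C_S,z:Z$ with fewer quantifiers than $T$. So there are equivalences $C'(c)\simeq T'(z,\sigma_zc)$. By function extensionality,

$$\Pi c:C_S.\,C'(c)\ \simeq\ \Pi c:C_S.\,T'(z,\sigma_zc)\ \simeq\ T(z).$$

The case of Σ is the same. ∎

Under $\mathrm{SEI}_i$, we therefore have $T(A)\simeq T(B)$ for every $i$-statement $T(X)$ and all pointwise equivalent families $A$ and $B$. If univalence holds, $E(A)$ is contractible, so $\tau$ is the usual univalent transport. For small $T$, the family $\tau$ is unique even without univalence, because the predicate $\tau_z=\tau'_z$ is small.

**Related Constants.** Transport à la carte [19] also exchanges operations, such as unary and binary addition. Let $S(X)$ and $T(X,c)$ be $i$-statements, with $c:S(X)$. Apply the theorem first to $S$, obtaining $\tau^S$, and then to $T(z,\tau^S_zc^\circ)$. For $z=(B;e)$, this gives

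$$T(A,c^\circ)\simeq T(B,c^\bullet)\qquad\text{whenever}\qquad c^\bullet=\tau^S_zc^\circ.$$

For $S(X)=X\to X\to X$, uniqueness shows that $\tau^S_z$ is conjugation by $e$. The side condition then says that $e$ is a homomorphism.

No weaker axiom supports these transports.

**Proposition 3.3 (Necessity).** *If the conclusion of Theorem 3.2 holds for $Z=E(A)$ in all contexts, then $E(A)$ is an $i$-singleton. When $I$ is an $i$-statement, it is enough to have functions $T(o)\to T(z)$ for the single $i$-statement*

$$T(z)\triangleq\Pi Q:E(A)\to\mathsf{Type}_i.\ Q\,o\to Q\,z.$$

*Proof.* For the first claim, use the atom $P\,z$ and put $s\,z\triangleq\tau_zp$. For the second, $T(o)$ is inhabited, so every $T(z)$ is. Taking $Q\,z\triangleq(P\,o\simeq P\,z)$ gives $\theta_z:P\,o\simeq P\,z$. Put $s\,z\triangleq\theta_z(\theta_o^{-1}p)$. ∎

## 4 The Limits of Small Transport

Before constructing a model with UIP, we show how little room there is for one. We continue to work in MLTT.

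Allowing predicates valued in $\mathsf{Type}_{i+1}$ gives univalence, as is well known [20, §5.8]: the predicate $o=z$ shows that $\Sigma X.\,A\simeq X$ is contractible. The exact difference between the two axioms is a size condition. Call $\mathsf{Type}_i$ *locally small* if there is a function assigning to all $A,B:\mathsf{Type}_i$ a small type equivalent to $A=B$.

**Theorem 4.1 (Decomposition).** *$\mathsf{Type}_i$ is univalent if and only if it is locally small and satisfies $\mathrm{SEI}_i$.*

*Proof.* Under univalence, $A=B$ is equivalent to the small type $A\simeq B$. Moreover $E(A)$ is a product of contractible types, so it is an $i$-singleton.

Conversely, consider the following predicate on $(X;e):\Sigma X.\,A\simeq X$:

$$\Sigma q:A=X.\ \mathsf{idtoeqv}\,q=e.$$

By local smallness it is equivalent to a small predicate, and it holds at $(A;\mathrm{id})$. So it holds everywhere, and $\mathsf{idtoeqv}$ has a section. We finish with an argument due to Licata (see [16]). The type $\Sigma X.\,A\simeq X$ is a retract of the contractible type $\Sigma X.\,A=X$. It is therefore contractible, which is univalence. ∎

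The impredicative sort $\mathsf{Prop}$ makes little difference to the translation of [19, §5.2.1]. It makes a decisive difference to compatibility with UIP.

**Theorem 4.2 (Predicativity is needed).** *$\mathrm{SEI}_i$ refutes UIP under either of these assumptions:*

1. *there is an impredicative sort $\mathsf{Prop}\subseteq\mathsf{Type}_0$ containing an empty type;*
2. *$\neg Q+\neg\neg Q$ holds for all $Q:\mathsf{Type}_{i+1}$.*

*Proof.* Either assumption provides, as a function of $Q:\mathsf{Type}_{i+1}$, a small type logically equivalent to $\neg Q$. In the first case take $Q\to\mathsf{False}$. In the second choose $\mathbf 1$ or $\mathbf 0$ by cases.

Thus $\mathrm{SEI}_i$ applies to the predicate $\neg\neg(o=z)$ on $\Sigma X.\,\mathbf 2\simeq X$. We obtain $\neg\neg\big((\mathbf 2;\mathrm{id})=(\mathbf 2;\mathsf{not})\big)$. Under UIP, the equation inside implies $\mathrm{id}=\mathsf{not}$, which is false. ∎

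## 5 A Model with Equality Reflection

Every construction in this section takes place inside ETT. A *set* is a type of ETT, and a subset is a Σ-type over a proposition. The model is therefore a translation into axiom-free ETT.

The idea is as follows. A type in $\mathsf{Type}_i$ may vary arbitrarily along dimensions below $i$. It varies by bijections along dimension $i$, and does not vary along higher dimensions. Equality between such types can then vary arbitrarily along dimension $i$, which is permitted in $\mathsf{Type}_{i+1}$.

### 5.1 One Dimension per Universe

Let $M$ be the monoid of sequences $m=(m_j)_{j\in\mathbb N}$ of functions $m_j:\mathbb N\to\mathbb N$ that fix $0$ and $1$, under coordinatewise composition. Think of $0$ and $1$ as endpoints, and of the other numbers as interval variables. The set $M$ is in $\mathsf{Type}_0$.

Let $m_{<j}$ agree with $m$ in the coordinates below $j$ and be the identity elsewhere. Define $m_{\ge j}$ similarly, and let $M_{\ge j}$ be the submonoid of all $m_{\ge j}$. Both operations are homomorphisms, and

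$$m=m_{\ge j}\,m_{<j},\qquad m\,n_{\ge j}=(mn)_{\ge j}\,m_{<j}.\tag{1}$$

We start from the standard presheaf model [11], specialized to $M$.

- A context is a set $\Gamma$ with a left action of $M$. A substitution is an equivariant map.
- A type over $\Gamma$ is a family of sets $A(\gamma)$ with maps $m\cdot{}:A(\gamma)\to A(m\gamma)$ that respect the unit and multiplication.
- A term is a section with $m\cdot t(\gamma)=t(m\gamma)$.

Context extension $\Gamma.A$, Σ-types and identity types are computed pointwise. The types $\mathbf 0,\mathbf 1,\mathbf 2,\mathbb N$ are constant families with trivial action. Dependent products are given by

$$\Pi(A,B)(\gamma)\triangleq\{f:\Pi(n:M)(a:A(n\gamma)).\,B(n\gamma,a)\ \mid\ m\cdot f(n,a)=f(mn,m\cdot a)\text{ for all }m,n,a\},\tag{2}$$

with $(k\cdot f)(n,a)\triangleq f(nk,a)$ and application $f(1,a)$. These operations commute strictly with substitution, and validate reflection and UIP. We change only the universes.

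**Definition 5.1.** A type $A$ over $\Gamma$ is

- *$j$-invertible* if every $k\in M_{\ge j}$ acts by bijections;
- *$j$-constant* if, for all $k\in M_{\ge j}$ and $\gamma$, we have $A(k\gamma)=A(\gamma)$ and $k$ acts as the identity;
- of *level $i$* if it takes values in $\mathsf{Type}_i$, is $i$-invertible, and is $(i+1)$-constant.

Invertibility and constancy are propositions, and are stable under substitution. A type of level $i$ also has level $i+1$. We take $\mathrm{Ty}_i$ to be the types of level $i$.

### 5.2 Type Formers and Universes

**Lemma 5.2.** *The types of level $i$ include $\mathbf 0,\mathbf 1,\mathbf 2,\mathbb N$, and are closed under Σ, identity types and Π.*

*Proof.* The pointwise formers preserve constancy and invertibility directly. For identity types, invertibility follows because a bijection reflects equality. The set (2) has the right size because $M$ is in $\mathsf{Type}_0$. It remains to check the two conditions for Π.

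*Constancy.* Let $A$ and $B$ be $j$-constant. Then $A(n\gamma)=A(n_{<j}\gamma)$ and $B(n\gamma,a)=B(n_{<j}\gamma,a)$. By (1), the action of $m$ on the left-hand sides equals the action of $m_{<j}$ on the right-hand sides.

For $k\in M_{\ge j}$ we have $(nk)_{<j}=n_{<j}$. Hence (2) defines the same set at $k\gamma$ as at $\gamma$. Each element $f$ of this set satisfies

$$f(n,a)=n_{\ge j}\cdot f(n_{<j},a)=f(n_{<j},a),$$

and so $k\cdot f=f$.

*Invertibility.* Let $A$ and $B$ be $i$-invertible, and fix $\gamma$. Regard $M$ as a context under left multiplication. Let $X$ and $Y$ be the pullbacks of $A$ and $B$ along $n\mapsto n\gamma$. It suffices to show that $\Pi(X,Y)$ is $i$-invertible. Put

$$X^\circ(n)\triangleq X(n_{<i}),\qquad Y^\circ(n,x)\triangleq Y(n_{<i},x),$$

with $m$ acting as $m_{<i}$. These types are $i$-constant. The action of $n_{\ge i}$ gives bijections

$$X^\circ(n)\to X(n),\qquad Y^\circ(n,x)\to Y(n,n_{\ge i}\cdot x),$$

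which are equivariant by (1). So $\Pi(X,Y)$ is isomorphic to $\Pi(X^\circ,Y^\circ)$. The latter is $i$-constant by the first part, and hence the former is $i$-invertible. ∎

Following Hofmann and Streicher [12], let $\mathcal U_i$ be the set of types of level $i$ over the context $M$. Let $k$ act on it by pullback along right multiplication, so that $(k\cdot X)(n)=X(nk)$. We interpret $\mathsf{Type}_i$ by the family with value $\mathcal U_i$ everywhere and with this action.

**Lemma 5.3.** *$\mathcal U_i$ has level $i+1$, and its terms are in natural bijection with the types of level $i$.*

*Proof.* The set $\mathcal U_i$ is in $\mathsf{Type}_{i+1}$. Each $X\in\mathcal U_i$ is $(i+1)$-constant. As in the previous proof, $X(n)$ and the action maps out of it depend only on $n_{<i+1}$. Thus $k\cdot X=X$ for $k\in M_{\ge i+1}$. So $\mathcal U_i$ is $(i+1)$-constant, and therefore has level $i+1$.

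A type $A$ of level $i$ has the code $\gamma\mapsto(n\mapsto A(n\gamma))$. An equivariant map $u:\Gamma\to\mathcal U_i$ decodes to $\gamma\mapsto u(\gamma)(1)$, with $k$ acting by

$$u(\gamma)(1)\to u(\gamma)(k)=u(k\gamma)(1).$$

This type has level $i$ because each $u(\gamma)$ does. The two operations commute with substitution. They are mutually inverse because $u(n\gamma)=n\cdot u(\gamma)$. ∎

We now have a model of ETT. Cumulativity is strict, since all levels use the same type formers.

### 5.3 Interpreting the Axiom

Fix $i$. Let $\mathbb I$ be the set $\mathbb N$ with the action $m\cdot t\triangleq m_i(t)$. Its elements $0$ and $1$ are fixed points. We show that types of level $i$ can be transported along $\mathbb I$, and that every equivalence gives rise to a line indexed by $\mathbb I$.

**Lemma 5.4 (Coercion).** *For an $i$-invertible type $P$ over $\Gamma\times\mathbb I$, there is an equivariant family of maps $\mathsf{coe}_\gamma:P(\gamma,0)\to P(\gamma,1)$. It commutes with substitution in $\Gamma$, and is the identity when $P$ is pulled back from $\Gamma$.*

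*Proof.* Define $w,[0],[1]\in M$ to be the identity outside coordinate $i$. For $m\in M$, define $m^+$ to agree with $m$ outside coordinate $i$. In coordinate $i$, for $t\ge2$ and $\epsilon\in\{0,1\}$, put

$$w_i(t)=t+1,\qquad[\epsilon]_i(2)=\epsilon,\quad[\epsilon]_i(t+1)=t,\qquad m^+_i(2)=2,\quad m^+_i(t+1)=w_i(m_i(t)).$$

Evaluating both sides gives

$$[\epsilon]\,w=1,\qquad m^+w=w\,m,\qquad[\epsilon]\,m^+=m\,[\epsilon].$$

In particular $[\epsilon]\cdot(w\gamma,2)=(\gamma,\epsilon)$. Since $[\epsilon]\in M_{\ge i}$, we have bijections

$$P(\gamma,0)\xleftarrow{\ [0]\ }P(w\gamma,2)\xrightarrow{\ [1]\ }P(\gamma,1).$$

Let $\mathsf{coe}_\gamma$ be the inverse of the first followed by the second. This formula commutes with substitution.

For $q\in P(w\gamma,2)$, the element $m^+\cdot q$ lies in $P(wm\gamma,2)$ and satisfies $[\epsilon]\cdot m^+\cdot q=m\cdot[\epsilon]\cdot q$. This proves equivariance.

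Finally, if $P$ is pulled back from $\Gamma$, the actions of $[0]$ and $[1]$ are both left inverse to the bijective action of $w$. They therefore coincide. ∎

**Lemma 5.5 (Lines).** *For each term $z$ of $E(A)$ over $\Gamma$, there is a term $\tilde z$ of $E(A)$ over $\Gamma\times\mathbb I$ with $\tilde z(\gamma,0)=o(\gamma)$ and $\tilde z(\gamma,1)=z(\gamma)$. The construction commutes with substitution in $\Gamma$, and $\tilde o(\gamma,t)=o(\gamma)$ for all $t$.*

*Proof.* By Lemma 5.3 and the rules for Π and Σ, the term $z$ amounts to a type $B$ of level $i$ over $\Gamma.I$ and an equivariant family of bijections $e_\delta:A(\delta)\to B(\delta)$. We must give the same data over $(\Gamma.I)\times\mathbb I$. Put

$$(L(\delta,t),\ \ell_{\delta,t})\triangleq\begin{cases}(B(\delta),\ e_\delta)&\text{if }t=1,\\(A(\delta),\ \mathrm{id})&\text{otherwise.}\end{cases}$$

Let $m$ act on $L$ by $\ell_{m\delta,\,m\cdot t}\circ(m\cdot{})\circ\ell_{\delta,t}^{-1}$. Then $\ell$ is an equivariant family of bijections from $A$ to $L$, so $L$ is $i$-invertible.

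Let $k\in M_{\ge i+1}$. It fixes $t$. Since $A$ and $B$ are $(i+1)$-constant, equivariance of $e$ gives $e_{k\delta}=e_\delta$. Hence $L$ and $\ell$ have the same values at $(k\delta,t)$ as at $(\delta,t)$, and $k$ acts on $L$ as the identity. So $L$ has level $i$.

At $t=0$ we recover $(A,\mathrm{id})$. At $t=1$ we recover $(B,e)$, with the correct action because $e$ is equivariant. If $(B,e)=(A,\mathrm{id})$, both cases agree. The formulas are pointwise, so they commute with substitution. ∎

**Theorem 5.6 (Consistency).** *$\mathrm{ETT}^+$ has a model inside ETT, and is consistent if ETT is. In particular, MLTT with UIP and all the $\mathrm{SEI}_i$ is consistent if ETT is.*

*Proof.* Let $\Gamma$ interpret the context of $I,A,P,p,z$. The type $P\,\tilde z$ over $\Gamma\times\mathbb I$ has level $i$. It restricts to $P\,o$ at $0$ and to $P\,z$ at $1$. Interpret $\mathsf{ind}_i\,p\,z$ by $\gamma\mapsto\mathsf{coe}_\gamma(p(\gamma))$, which is a term by Lemma 5.4.

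After substituting $o$ for $z$, the type $P\,\tilde o$ is pulled back along the projection that forgets $\mathbb I$. Coercion is then the identity, which gives the computation rule.

Finally, $\mathbf 0$ is interpreted by $\mathbf 0$. A closed proof of it in $\mathrm{ETT}^+$ thus yields one in ETT. ∎

Local smallness holds in the classical set model, where each identity type is empty or a singleton. So each half of Theorem 4.1 is compatible with equality reflection at all levels, although their conjunction is incompatible with it at any level.

## 6 Effectiveness of Small Transport

A consistent axiom can still obstruct computation, which is the concern of [19, §7.4]. Write $[\![-]\!]$ for the interpretation of §5. It turns a term $t:T$ of $\mathrm{ETT}^+$ into an axiom-free term, but of type $[\![T]\!]$. For closed axiom-free $T:\mathsf{Type}_0$, we now bring this term back to $T$ and prove the result equal to $t$.

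### 6.1 Fixed Points

If $\gamma\in[\![\Gamma]\!]$ is fixed by $M$, then $M$ acts on the set $[\![A]\!](\gamma)$. Write $A^\flat$ for its subset of fixed points, leaving $\gamma$ implicit. For $t:A$, the value $[\![t]\!](\gamma)$ lies in $A^\flat$.

By (2), a fixed point $f$ of a Π-type satisfies $f(n,a)=f(1,a)$. It is thus the same as an equivariant dependent function, and we write $f\,a$ for its values. It sends fixed points to fixed points. A fixed point $X$ of $\mathcal U_i$ makes $X(1)$ a set with an action, whose fixed points we denote by $X^\flat$.

**Lemma 6.1.** *If $A$ has level $j$ and $\gamma$ is fixed, then $M_{\ge j}$ acts trivially on $[\![A]\!](\gamma)$.*

*Proof.* Define $c\in M_{\ge j}$ by $c_l(t)=\min(t,1)$ for $l\ge j$. Then $kc=c$ for every $k\in M_{\ge j}$. Since $c$ acts surjectively, $k$ acts as the identity. ∎

### 6.2 Relating the Model to the Syntax

We define a parametricity translation that relates fixed points of the model to ordinary terms. It assigns:

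- to a context $\Gamma$, a type $\Gamma^R$ depending on a fixed $\gamma\in[\![\Gamma]\!]$ and on the variables of $\Gamma$;
- to a type $A$ in $\mathsf{Type}_i$, a relation $A^R:A^\flat\to A\to\mathsf{Type}_i$, depending also on an element of $\Gamma^R$;
- to a term $t:A$, a witness $t^R:A^R([\![t]\!](\gamma),t)$.

A relation $R$ is *one-to-one* if all the types $\Sigma x'.\,R(x,x')$ and $\Sigma x.\,R(x,x')$ are contractible. This condition is a proposition. In ETT it says that $R$ is proposition-valued and is the graph of a bijection. We require $A^R$ to be one-to-one when $A$ is in $\mathsf{Type}_0$.

The empty context is translated to $\mathbf 1$, and an extension by $A$ adds a component in $A^R$. The clauses for types are:

$$\begin{aligned}
(\Pi x:A.\,B)^R(f,f')&\triangleq\Pi(a:A^\flat)(a':A)(r:A^R(a,a')).\ B^R(f\,a,f'a')\\
(\Sigma x:A.\,B)^R((a;b),(a';b'))&\triangleq\Sigma r:A^R(a,a').\ B^R(b,b')\\
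(u=_Av)^R(q,q')&\triangleq(u^R=v^R)\\
K^R(n,n')&\triangleq(n=n')\qquad\text{for }K\in\{\mathbf 0,\mathbf 1,\mathbf 2,\mathbb N\}\\
\mathsf{Type}_0^R(X,X')&\triangleq\{R:X^\flat\to X'\to\mathsf{Type}_0\mid R\text{ is one-to-one}\}\\
\mathsf{Type}_i^R(X,X')&\triangleq X^\flat\to X'\to\mathsf{Type}_i\qquad\text{for }i>0.
\end{aligned}$$

Here $B^R$ is taken at $(a,a',r)$. The clause for identity is well typed by reflection of $q$ and $q'$.

Terms are translated as in ordinary parametricity [5]. A variable becomes its witness, and

$$(\lambda x.\,b)^R\triangleq\lambda a\,a'\,r.\ b^R,\qquad(f\,u)^R\triangleq f^R\ ([\![u]\!](\gamma))\ u\ u^R.$$

Pairs and projections are translated componentwise. Reflexivity and the constructors of $K$ are translated to reflexivity. For an eliminator of $K$, reflect $n=n'$ and use the same eliminator on the translated branches.

These clauses commute with substitution and preserve the β and η rules. They preserve reflection because $q:u=v$ yields $q^R:u^R=v^R$, and they preserve UIP because the target has it. A type and its code carry the same relation. The inclusion of $\mathsf{Type}_0$ in $\mathsf{Type}_1$ forgets only a proposition.

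This much is the standard gluing construction [13], applied to the fixed-point functor. Two further things need proof: the side condition at level $0$, and the translation of $\mathsf{ind}_i$.

**Lemma 6.2.** *At level $0$, the type formers preserve one-to-one relations.*

*Proof.* The case of $K$ is immediate. Let $A$ and $B$ have level $0$. By Lemma 6.1, all elements of $[\![A]\!](\gamma)$ and of each $[\![B]\!](\gamma,a)$ are fixed. Hence $(\Pi x:A.\,B)^\flat$ consists of *all* dependent functions from $A^\flat$ to $B^\flat$, and $(\Sigma x:A.\,B)^\flat$ consists of all dependent pairs.

Let $A^R$ be the graph of $\varphi$. At the unique witness relating $a$ to $\varphi\,a$, let $B^R$ be the graph of $\psi_a$. The relation for Π is then equivalent to the proposition

$$\Pi a.\ \psi_a(f\,a)=f'(\varphi\,a),$$

which defines a bijection. The relation for Σ is the graph of the bijection $(a;b)\mapsto(\varphi\,a;\psi_a b)$.

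For identity types, the witnesses $u^R$ and $v^R$ show that $\varphi$ sends $[\![u]\!](\gamma)$ to $u$ and $[\![v]\!](\gamma)$ to $v$. So the two identity types are logically equivalent propositions. When they hold, $u^R=v^R$ is contractible, because $A^R$ is proposition-valued. ∎

The next lemma is the key step. It uses the axiom to show that the axiom agrees with its own interpretation.

**Lemma 6.3.** *In $\mathrm{ETT}^+$, there is a witness $(\mathsf{ind}_i\,p\,z)^R$ that equals $p^R$ when $z$ is $o$.*

*Proof.* Fix related values of $I,A,P,p$, lying over a fixed point $\gamma$. Write $E$ for $E(A)$, and consider the pointed type

$$Z\triangleq\Sigma(z:E^\flat)(z':E).\ E^R(z,z'),\qquad\hat o\triangleq([\![o]\!](\gamma);\,o;\,o^R).$$

We show that $Z$ is an $i$-singleton, by identifying each of its three components with a type of the form $E(-)$. The second component already has this form.

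*The first component.* Let $I_1\triangleq[\![I]\!](\gamma)$, a set with an action. Let $A_1$ be the type of level $i$ over $I_1$ determined by $A$. An element of $E^\flat$ amounts to a type $B$ of level $i$ over $I_1$, with equivariant bijections $e_x:A_1(x)\to B(x)$. Forgetting the action on $B$ defines a map

$$E^\flat\to E(A_1).$$

This map is bijective. Given a bare family $(B,e)$, exactly one action makes $e$ equivariant, namely $e_{m\cdot x}\circ(m\cdot{})\circ e_x^{-1}$. This action is $i$-invertible because that of $A_1$ is. Since $I$ has level $i+1$, Lemma 6.1 shows that $M_{\ge i+1}$ fixes every $x\in I_1$. It also acts as the identity on $A_1$. So $B$ is $(i+1)$-constant, and has level $i$.

*The third component.* Let $z=(B,e)$ and $z'=(B',e')$. Let $\xi=(x,x',r)$ range over triples with $x:I^\flat$, $x':I$ and $r:I^R(x,x')$. The witness for $A$ gives a relation $A^R_\xi$ between $A_1(x)^\flat$ and $A\,x'$.

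An element of $E^R(z,z')$ assigns two things to each $\xi$. The first is a relation

$$R_\xi:B(x)^\flat\to B'x'\to\mathsf{Type}_i,$$

which must be one-to-one if $i=0$. The second is a witness relating the equivalences $e_x$ and $e'_{x'}$. Unfolding the translation of $\simeq$, this witness consists of maps

$$A^R_\xi(a,a')\to R_\xi(e_xa,\,e'_{x'}a'),\qquad R_\xi(b,b')\to A^R_\xi(e_x^{-1}b,\,e'^{-1}_{x'}b'),$$

and proofs that they are mutually inverse. The witness for the adjunction condition exists uniquely by UIP.

Both $e'_{x'}$ and the restriction of $e_x$ to fixed points are bijections. So giving $R_\xi$ is the same as giving the small types

$$Y(\xi,a,a')\triangleq R_\xi(e_xa,\,e'_{x'}a').$$

The remaining data are exactly bijections $A^R_\xi(a,a')\simeq Y(\xi,a,a')$. If $i=0$, these force $R_\xi$ to be one-to-one, because $A^R_\xi$ is. Hence

$$E^R(z,z')\cong E(A_3),\qquad\text{where}\quad A_3(\xi,a,a')\triangleq A^R_\xi(a,a').$$

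The index type $I_3$ of triples $(\xi,a,a')$ is in $\mathsf{Type}_{i+1}$. Neither $I_3$ nor $A_3$ depends on $z$ or $z'$.

*Conclusion.* We have shown that

$$Z\cong E(A_1)\times E(A)\times E(A_3)\cong E(A^*),$$

where $A^*$ is the combined family over $I_1+I+I_3:\mathsf{Type}_{i+1}$. The translation of an identity function is an identity function, so this bijection sends $\hat o$ to the base point. By $\mathrm{SEI}_i$, the pointed type $(Z,\hat o)$ is an $i$-singleton.

Now consider the small predicate on $Z$ given by

$$Q(z;z';s)\triangleq(P^R\,z\,z'\,s)\big([\![\mathsf{ind}_i]\!](\gamma,z),\ \mathsf{ind}_i\,p\,z'\big).$$

The computation rule holds both in the model and in the syntax, so $Q\,\hat o$ is the type of $p^R$. There is therefore a section of $Q$ with value $p^R$ at $\hat o$. This section is the required witness. ∎

**Theorem 6.4 (Abstraction theorem).** *If $\Gamma\vdash t:A$ in $\mathrm{ETT}^+$, then $t^R:A^R([\![t]\!](\gamma),t)$ in $\mathrm{ETT}^+$, in the translated context. Judgments of ETT are translated to judgments of ETT, by the same clauses.*

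*Proof.* Use induction on the syntax, that is, initiality. Lemma 6.2 discharges the side condition at level $0$. Lemma 6.3 handles $\mathsf{ind}_i$ and its equation, and is the only case that uses an axiom. ∎

### 6.3 Eliminating the Axiom

**Theorem 6.5 (Elimination).** *Let $T:\mathsf{Type}_0$ be a closed term of ETT. From a derivation of $\vdash t:T$ in $\mathrm{ETT}^+$, one can compute a closed term $t^\circ:T$ of ETT such that $t\equiv t^\circ$ in $\mathrm{ETT}^+$. Moreover, two closed ETT terms of type $T$ that are equal in $\mathrm{ETT}^+$ are already equal in ETT.*

*Proof.* By Theorem 6.4, ETT proves that $T^R$ is one-to-one. So $T^R$ is the graph of an axiom-free function $\varphi:T^\flat\to T$. By Theorem 5.6, $[\![t]\!]$ gives an axiom-free element of $T^\flat$. Put $t^\circ\triangleq\varphi\,[\![t]\!]$.

In $\mathrm{ETT}^+$, the witness $t^R:T^R([\![t]\!],t)$ gives $t^\circ=t$, and reflection makes this equality judgmental.

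For the last claim, apply the first part to the type $u=_Tv$, which is in $\mathsf{Type}_0$. ∎

The definition of $T$ may mention any universe. The derivation of $t$ may pass through arbitrary large statements and use transport at every level.

Taking $T$ to be a proposition shows that $\mathrm{ETT}^+$ proves no new closed statement in $\mathsf{Type}_0$. Taking $T=\mathbb N$ shows that canonicity passes from ETT to $\mathrm{ETT}^+$. Taking function types shows that the axiom defines no new programs, at any finite order.

The theorem fails for $T:\mathsf{Type}_1$. The type of Proposition 2.1 is inhabited in $\mathrm{ETT}^+$, by Theorem 3.2, but not in ETT.

## 7 Related Work

**Proof transfer.** Univalent parametricity [19] assumes univalence to relate each universe to itself. Trocq [9] grades relations by the structure they carry, and relates the universe to itself without univalence at the weaker grades only. Proposition 2.1 shows that no refinement of such an analysis can transport `Switch` from function extensionality and UIP alone. Theorem 3.2 and Proposition 3.3 identify the missing principle, and Theorem 5.6 shows that it is strictly weaker than univalence.

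Ringer et al. [18] avoid axioms by rewriting proof terms, which is a white-box method. Anand and Morrisett [2] strengthen parametricity at $\mathsf{Prop}$ alone. Our translation in §6 likewise strengthens a single universe, using the symmetric form of equivalence found in [9]. Its new ingredients are the comparison with the model and Lemma 6.3.

**Invariance without univalence.** Bidlingmaier [6] studies type classifiers as an alternative to quantification over universes, and shows that substituting isomorphic types yields isomorphic types even in extensional type theory. Our principle applies to variables ranging over functions on a universe, where that universe is itself a type with an identity type.

Two-level type theory [3] also combines invariance with a strict equality. It uses two identity types, and its invariant universes are not closed under the strict one. Here there is one identity type, every universe is closed under it, and every universe satisfies the invariance principle.

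Orton and Pitts [16] and Cavallo and Höfer [7] give other decompositions of univalence. In each of those, the part that supplies equalities between types still contradicts UIP.

Lord's parametricity axiom [14] (see also [1]) makes all maps from a universe to a fixed small type constant. It shares with our axiom the idea that a large type can look trivial to small types. We apply that idea to the type of equivalences, and to dependent families.

**Models.** The presentation of cubical sets by monoid actions follows Pitts [17]. The line in Lemma 5.5 is a set-level analogue of the Glue types of cubical type theory [8]. Nuyts and Devriese [15] earlier used additional kinds of relations for higher universes. The contribution of §5 is the hierarchy of Definition 5.1, in which strict equality of types at one level is an invariant type at the next.

## 8 Conclusion

In predicative type theory, black-box transport of small predicates can be separated from univalence. It reaches statements about arbitrary type constructors and is compatible with equality reflection at every level. Over ETT, it can be eliminated from closed programs and proofs whose types are axiom-free and lie in $\mathsf{Type}_0$. What univalence adds is precisely that equality of small types is small.

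By Theorem 4.2, the principle cannot be combined with UIP in Coq or Lean as they stand. We have not treated W-types, and the elimination theorem concerns the judgmental equality of an extensional theory. Whether small transport has a normalizing presentation with UIP and decidable type checking is a question we leave open.
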